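\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\begin{document}

\title[A large dam with random errors in the outflow]{Optimal control of a large dam
whose outflow depends randomly on the level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of large capacity $L$ has Poisson input. Emptiness and overflow
cause damage at rates proportional to $L$, and water at level $i$ costs
$c(i/L)$, where $c$ is smooth and non-increasing with $c'(1)<0$. Intervals
between departures have an exponential moment, and the load at level $i$
is $\rho(1+\epsilon\xi_i)$. The errors $\xi_i$ are independent,
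identically distributed, bounded and centered, and they do not change with
time. The only control is $\rho$. For $\epsilon\to0$ we prove that the
optimal long-run cost converges to that of the dam without errors if and
only if $\epsilon\sqrt L\to0$. If $\epsilon\sqrt L\to\infty$, known errors
are an advantage. The optimal cost falls to the least water cost $c(1)$,
and the excess, of order $\log^2(\epsilon^2L)/(\epsilon^2L)$, has an
explicit limit law that does not involve the damage costs. If only the
distribution of the errors is known, the least expected cost instead grows
like $\epsilon\sqrt L$, and the optimal load is given by a normal
quantile. Both orders of magnitude also hold for small fixed $\epsilon$.
\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

Units of water enter a dam according to a Poisson process with rate
$\lambda$ and leave it one at a time. The lower level of the dam is $0$,
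and the upper level $L$ is large. In queueing terms, the level is the
number of customers in a single-server system. A service that begins at
level $i$ has the distribution function $B_{1,i}(x)$ if $1\le i\le L$, and
$B_2(x)$ if $i>L$, where $\rho_2=\lambda\int_0^\infty x\dd B_2(x)\in(0,1)$.
Let $p_1$ and $q_i$ be the stationary probabilities of the levels $0$ and
$i$, and let $p_2$ be the stationary probability that a service of type
$B_2$ is in progress. The long-run cost is
\begin{equation}\label{I1}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i,
\end{equation}
where $j_1,j_2>0$ are damage coefficients and $c_i$ are the water costs.

The homogeneous dam, in which $B_{1,i}=B_1$ for all $i$, was studied by
Abramov: without water costs in \cite{A1}, with non-increasing water costs
in \cite{A2}, and with compound Poisson input in \cite{A3}. For Poisson
input the optimal load has the form $1+C/L+o(1/L)$, the optimal cost has a
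finite limit, and only the first two moments of $B_1$ matter. Both
\cite[Section 1]{A2} and \cite[Section 1.2]{A3} point out that a real
outflow varies with the level. They propose to approximate such a dam by
the homogeneous one with $B_1=\sum_iq_iB_{1,i}$.

We ask how far this theory is stable under a slight and unsystematic
dependence on the level. Suppose that a service beginning at level
$i\le L$ is distributed as $b_iX/\lambda$, where
\begin{equation}\label{I2}
b_i=\rho(1+\epsilon\xi_i).
\end{equation}
Here $\rho>0$ is the control, and $\epsilon=\epsilon(L)\ge0$ is the size
of the errors. The errors $\xi_i$ are drawn once and then stay fixed, as
irregularities of a basin or of an outlet would. Thus $J=J(\rho)$ is a
random function. The following assumptions hold throughout the paper.
\begin{itemize}
\item[(i)] $X\ge0$, $\E X=1$, and $\E\e^{\alpha X}<\infty$ for some
$\alpha>0$.
\item[(ii)] The $\xi_i$, $i\in\mathbb Z$, are independent with a common
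distribution that does not depend on $L$, and $\E\xi_i=0$, $\E\xi_i^2=1$,
$|\xi_i|\le M$.
\item[(iii)] $c_i=c(i/L)$, where $c\in C^1[0,1]$ is positive and
non-increasing, and $c'(1)<0$.
\end{itemize}
We write
\[
\rho_{1,2}=\E X^2,\qquad \kappa=\frac2{\rho_{1,2}},\qquad g_1=j_1,\qquad
g_2=j_2\frac{\rho_2}{1-\rho_2}.
\]
Three questions are answered below. In this summary $\epsilon\to0$; the
answers to the last two are also proved, with modified constants, for
small fixed $\epsilon$.

\smallskip
1. How large can the errors be before the homogeneous solution is lost?

\smallskip
The threshold is $\epsilon\asymp L^{-1/2}$. Below it the optimal load and
the optimal cost have the same asymptotic behavior as without errors. At
the threshold the limit is a random minimization problem with a unique
solution (Theorem \ref{thm1} and Corollary \ref{cor1}).

\smallskip
2. Above the threshold, what can be achieved if the errors are known?

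\smallskip
The answer is our main result, Theorem \ref{thm2}. Although there is still
only one control parameter, the dam with errors is \textit{cheaper} than
the dam without them. Its optimal cost is asymptotically distributed as
\begin{equation}\label{I3}
c(1)+|c'(1)|\,\rho_{1,2}^2\,\frac{\log^2(\epsilon^2L)}{\epsilon^2L}
\cdot\frac1{UG^2},
\end{equation}
where $U$ is uniform on $(0,1)$ and $G$ is an independent standard normal
variable. The errors create zones in which the level is trapped. The
optimal control selects the highest trap that still protects against
overflow. It exceeds a deterministic critical load $\rho_c$ by
$\epsilon^2/\log(\epsilon^2L)$ times an asymptotically exponential
variable. The parameters $j_1,j_2,\rho_2$, which govern the solution in
\cite{A1,A2}, are absent from both limit laws.

\smallskip
3. Above the threshold, what can be achieved if the errors are unknown?

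\smallskip
The least expected cost tends to infinity. By Theorem \ref{thm3} it is
asymptotic to $(g_1+g_2)\phi(z_0)\epsilon\sqrt L$, and it is attained at
$\rho=\rho_c+(z_0+o(1))\epsilon/\sqrt L$. Here $\Phi(z_0)=g_1/(g_1+g_2)$,
and $\Phi$ and $\phi$ are the standard normal distribution function and
density. This time it is the water costs that are absent.

\smallskip
Trapping by a random potential is the phenomenon discovered by Sinai
\cite{Sinai}; see also Golosov \cite{Golosov} and, for diffusions, Brox
\cite{Brox}. For walks with bounded jumps, a potential is obtained from a
contracting recursion by Bolthausen and Goldsheid \cite{BG}. We use the
same idea, but need it for unbounded jumps, uniformly as $\epsilon\to0$,
and with derivatives in the control. The order $L^{-1/2}$ of the mean
reciprocal of an exponential sum of a centered walk underlies question 3.
It is familiar from branching processes \cite{Kozlov} and from the flux
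through a Sinai chain \cite{OMM}. The device of computing such a mean as
the increment of an expected logarithm is taken from Molchan
\cite{Molchan}. These works do not optimize over the bias of the walk, and
we know of no earlier treatment of the control problems above.

Section \ref{Stationary} expresses the stationary probabilities through a
random potential and finds its asymptotic behavior. Section \ref{Solution}
answers the three questions in turn. Section \ref{Example} applies the
results to the numerical example of \cite{A2}.

\section{Stationary probabilities of the level-dependent system and the
random potential}\label{Stationary}

The letter $K$ denotes positive constants that depend only on the
distribution of $X$ and on $M,\rho_2,j_1,j_2,c$. The constants implied by
$O(\cdot)$ and $\asymp$ are of the same kind. In particular, these
estimates are uniform in $\rho$, $\epsilon$, $L$ and the realization of
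the errors. We always take $L$ sufficiently large.

\subsection{Preliminaries}
Fix the errors. Let $A(b)$ be a mixed Poisson variable with parameter
$bX$, and put
\[
a(b)=\Prob\{A(b)=0\},\qquad d(b)=\frac{b-1}{a(b)},\qquad
f_k(b)=\frac{\Prob\{A(b)>k\}}{a(b)},\quad k\ge1.
\]
Since $\E A(b)=b$ and $\E A(1)(A(1)-1)=\rho_{1,2}$, we have
\begin{equation}\label{SP1}
\sum_{k\ge1}f_k(b)=1+d(b),\qquad \sum_{k\ge1}kf_k(1)=\frac1{\kappa a(1)}.
\end{equation}

Let $x_i$ be the expected number of services in a busy period that begin
at level $i$, and let $\nu=\sum_{i\ge1}x_i$. This sum is finite because
$\rho_2<1$. A service beginning at $i\le L$ moves the level to
$i-1+A(b_i)$, and a busy period leads from $1$ to $0$. Counting the
crossings between $n-1$ and $n$ in both directions gives
\begin{equation}\label{SP2}
x_na(b_n)=\mathbf 1_{\{n=1\}}+\sum_{i=1}^{n-1}x_i\Prob\{A(b_i)>n-i\},
\qquad 1\le n\le L.
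\end{equation}
Put
\[
R_n=1+\sum_{i=1}^nx_i(b_i-1),\qquad w_i=\frac{x_i}{x_1+\dots+x_L}.
\]
The total displacement in a busy period is $-1$, so Wald's identity gives
$(1-\rho_2)\sum_{i>L}x_i=R_L$. The mean busy cycle is $\nu/\lambda$. In
each cycle as many arrivals find level $i$ as departures leave it behind,
and Poisson arrivals see time averages. Hence
\begin{equation}\label{SP3}
\nu=\sum_{i=1}^Lx_i+\frac{R_L}{1-\rho_2},\quad p_1=\frac1\nu,\quad
p_2=\frac{\rho_2R_L}{(1-\rho_2)\nu},\quad
q_i=\frac{x_i-\mathbf 1_{\{i=1\}}}\nu.
\end{equation}
For $\epsilon=0$ the expressions for $p_1$ and $p_2$ are those of
\cite{A1,A2}. The stationary probability that the level exceeds $L$ is
$p_2/\rho_2$, so using it in \eqref{I1} would only change $g_2$.

\begin{lem}\label{lem1}
We have $J=c(1)+J^w+J^d$, where
\begin{equation}\label{SP4}
J^w=\sum_{i=1}^L(c_i-c(1))w_i\ge0,\qquad
J^d=\frac{L(g_1+g_2R_L)}\nu\,[1+O(1/L)].
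\end{equation}
If $M\epsilon\le\frac14$ and $|\rho-1|\ge2M\epsilon$, then
\begin{equation}\label{SP5}
J^d\ge K^{-1}L\min\{|\rho-1|,1\}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{SP3},
\[
\nu(J-c(1)-J^w)=g_1L-c_1+\Big(g_2L-\frac{c(1)+J^w}{1-\rho_2}\Big)R_L,
\]
which gives \eqref{SP4}. In proving \eqref{SP5} we may assume $\rho\ne1$.
If $\rho>1$, then $b_i-1\ge(\rho-1)/4$ for all $i$. Therefore
$\nu\le R_L[4/(\rho-1)+1/(1-\rho_2)]$. If $\rho<1$, then
$1-b_i\ge(1-\rho)/2$ for all $i$, and $0\le R_L\le1$. Therefore
$\nu\le2/(1-\rho)+1/(1-\rho_2)$.
\end{proof}

\subsection{The potential}
Relation \eqref{SP2} is not of convolution type, so the Tauberian theorems
used in \cite{A2} do not apply to it. We rewrite it as an iteration of
random maps. For $n\ge0$ and $k\ge1$ let
\[
u_n(k)=\mathbf 1_{\{n+k=1\}}+\sum_{i=1}^nx_ia(b_i)f_{n+k-i}(b_i).
\]
Then $u_{n-1}(1)=x_na(b_n)$ and
$u_n(k)=u_{n-1}(k+1)+u_{n-1}(1)f_k(b_n)$. Summation over $k$ and
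\eqref{SP1} show that $\sum_ku_n(k)=R_n$. So the probability vectors
$\mu_n=u_n/R_n$ satisfy $\mu_0=(1,0,0,\dots)$ and
\[
\mu_n=T_{b_n}\mu_{n-1},\qquad\text{where}\quad
(T_b\mu)(k)=\frac{\mu(k+1)+\mu(1)f_k(b)}{1+\mu(1)d(b)}.
\]
Moreover,
\begin{equation}\label{SP6}
R_n=R_{n-1}[1+\mu_{n-1}(1)d(b_n)],\qquad
x_n=\frac{R_{n-1}\mu_{n-1}(1)}{a(b_n)}.
\end{equation}

The map $T_1$ is linear. It is the transition operator of the irreducible
aperiodic chain that moves from $k\ge2$ to $k-1$, and from $1$ to $k$ with
probability $f_k(1)$. By \eqref{SP1}, its stationary distribution $\pi$
satisfies $\pi(1)=\kappa a(1)$. We use the following known result.

\begin{lem}\label{lem2}
(Meyn and Tweedie \cite{MT}, Theorem 15.0.1.) Let $P$ be an irreducible
aperiodic transition matrix on a countable set, with stationary
distribution $\pi$. Suppose that $v\ge1$, that $Pv$ is finite, and that
$Pv\le\theta v$ outside a finite set for some $\theta<1$. Then there are
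$r_0\in(0,1)$ and $K_0<\infty$ such that
$\sum_j|P^n(k,j)-\pi(j)|v(j)\le K_0v(k)r_0^n$ for all $k$ and $n$.
\end{lem}

Fix $s\in(1,1+\alpha)$, and let $\mathcal X$ be the space of complex
sequences with finite norm $\|\mu\|=\sum_{k\ge1}|\mu(k)|s^k$.

\begin{lem}\label{lem3}
There are a closed bounded set $\mathcal B\subset\mathcal X$ containing
$\mu_0$ and $\pi$, a distance $\|\mu-\hat\mu\|_*$ on $\mathcal B$
equivalent to $\|\mu-\hat\mu\|$, and $r<1$ with the following property.
For complex $b,\hat b$ in some disc centered at $1$, the map $T_b$ takes
$\mathcal B$ into itself, and
\begin{equation}\label{SP7}
\|T_b\mu-T_{\hat b}\hat\mu\|_*\le r\|\mu-\hat\mu\|_*+K|b-\hat b|,
\qquad \mu,\hat\mu\in\mathcal B.
\end{equation}
\end{lem}

\begin{proof}
For $b$ near $1$ the sum
\[
\sum_ks^k\,\E\Big|\e^{-bX}\frac{(bX)^k}{k!}\Big|
=\E\e^{(s|b|-\operatorname{Re}b)X}
\]
is bounded. Hence $b\mapsto(f_k(b))_{k\ge1}$ is analytic near $1$ as a map
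into $\mathcal X$. Lemma \ref{lem2} with $v(k)=s^k$ gives
$\|T_1^ny\|\le K_0r_0^n\|y\|$ whenever $\sum_ky(k)=0$. On this subspace
$\|y\|_*=\sup_{n\ge0}r_0^{-n}\|T_1^ny\|$ is an equivalent norm, and
$\|T_1y\|_*\le r_0\|y\|_*$. Let
\[
\mathcal B=\Big\{\mu:\ \sum_k\mu(k)=1,\
\|\mu-\pi\|_*\le\|\mu_0-\pi\|_*\Big\}.
\]
By \eqref{SP1}, $T_b$ preserves the condition $\sum_k\mu(k)=1$. On the
bounded convex set $\mathcal B$, the map $T_b-T_1$ and its derivative in
$\mu$ are $O(|b-1|)$, and the derivative of $T_b$ in $b$ is bounded. The
lemma follows with $r=(1+r_0)/2$.
\end{proof}

Put $\delta=\epsilon+|\rho-1|$, and define $b_n$ by \eqref{I2} for all
$n\in\mathbb Z$. For small $\delta$, \eqref{SP7} shows that
\[
\widetilde\mu_n=\lim_{l\to\infty}T_{b_n}T_{b_{n-1}}\cdots T_{b_{-l}}\pi
\]
exists. It is a fixed function of $\xi_n,\xi_{n-1},\dots$. We define the
\textit{potential} $S_n=S_n(\rho)$, $n\in\mathbb Z$, by
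\[
S_0=0,\qquad S_n-S_{n-1}=Y_n=\log[1+\widetilde\mu_{n-1}(1)d(b_n)],
\]
and we put $Z_n=\sum_{i=0}^n\e^{S_i}$. The sequence $Y_n$ is stationary
and ergodic. For quantities that depend on the control, a prime means the
derivative in $\rho$.

\begin{lem}\label{lem4}
There is $\delta_0>0$ such that the following hold for
$\delta\le\delta_0$. First, $|Y_n'-\kappa|\le\kappa/4$ and
\begin{equation}\label{SP8}
Y_n=\kappa(b_n-1)+O(\delta^2),\qquad Y_n'=\kappa+O(\delta),\qquad
Y_n''=O(1).
\end{equation}
For $1\le n\le L$ and $1\le i<j\le L$,
\begin{gather}
x_n\asymp\e^{S_n},\qquad x_n=\kappa\e^{S_n}[1+O(\delta+r^n)],\label{SP9}\\
(\log x_j-\log x_i)'\ge\tfrac12\kappa(j-i)-K.\label{SP10}
\end{gather}
For every set $I$ of consecutive integers and every $n\in I$,
\begin{equation}\label{SP11}
\e^{S_n}\le K\Big(\delta+\frac1{|I|}\Big)\sum_{i\in I}\e^{S_i}.
\end{equation}
Finally,
\begin{equation}\label{SP12}
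J^d=\frac{L(g_1+g_2\e^{S_L})}{\kappa Z_L}\,[1+O(\delta+1/L)],
\end{equation}
and the last factor lies between $\frac12$ and $2$.
\end{lem}

\begin{proof}
We have $b_n-1=O(\delta)$. Iteration of \eqref{SP7} gives
\[
\widetilde\mu_n=\pi+O(\delta),\qquad \mu_n=T_1^n\mu_0+O(\delta),\qquad
\mu_n=\widetilde\mu_n+O(r^n).
\]
The numbers $(T_1^n\mu_0)(1)$ are positive and tend to $\pi(1)>0$. Hence
$\mu_n(1)\asymp1$ if $\delta_0$ is small. The vectors $\mu_n$ and
$\widetilde\mu_n$ are uniformly bounded analytic functions of $\rho$ in a
fixed complex disc about $1$. By Cauchy's estimates, their first two
derivatives are $O(1)$.

Since $\pi(1)=\kappa a(1)$ and $d(b)=(b-1)/a(b)$, we obtain \eqref{SP8}.
In the same way, \eqref{SP6} gives
\begin{gather*}
\log R_n=S_n+O(\delta),\qquad
(\log R_n-\log R_{n-1})'=\kappa+O(\delta+r^n),\\
x_n/R_{n-1}=\kappa+O(\delta+r^n),\qquad x_n\asymp R_{n-1},\qquad
(\log x_n-\log R_{n-1})'=O(1).
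\end{gather*}
These relations imply \eqref{SP9} and \eqref{SP10}. Next, $Y_i=O(\delta)$,
so $|S_i-S_n|\le K$ whenever $\delta|i-n|\le1$. This proves \eqref{SP11}.
By \eqref{SP3}, \eqref{SP9} and \eqref{SP11},
$\nu=\kappa Z_L[1+O(\delta+1/L)]$. Now \eqref{SP12} follows from
\eqref{SP4}.
\end{proof}

Since $Y_n'>0$, in the range $\delta\le\delta_0$
\begin{equation}\label{SP13}
\e^{S_L}/Z_L\ \text{increases with }\rho,\qquad
1/Z_L\ \text{decreases with }\rho.
\end{equation}

From now on $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a
sufficiently small constant with $(2M+1)\epsilon_0\le\delta_0$. By
\eqref{SP11} and \eqref{SP12}, $J(1)\le K(\epsilon L+1)$. By \eqref{SP5},
$J(\rho)\ge L/K$ for $|\rho-1|\ge\frac12$. So the continuous functions $J$
and $\E J$ attain their minima over $\rho>0$. We write $J^*=\min J$, and
$\rho^*$ for any measurably chosen point of minimum of $J$.

\subsection{The critical load}
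Let $\gamma(\rho)=\E Y_1(\rho)$ and
\begin{equation}\label{SP14}
\beta=\frac1{\rho_{1,2}}-\frac{\E X\e^{-X}}{\E\e^{-X}}.
\end{equation}

\begin{lem}\label{lem5}
The function $\gamma$ has a unique zero $\rho_c$ in
$[1-\epsilon,1+\epsilon]$, and
\begin{equation}\label{SP15}
\rho_c=1+\beta\epsilon^2+O(\epsilon^3).
\end{equation}
There are stationary ergodic martingale differences $\zeta_n$, relative to
the $\sigma$-fields $\mathcal F_n$ generated by $\xi_i$, $i\le n$, such
that for $l\le n$
\begin{equation}\label{SP16}
S_n(\rho_c)-S_l(\rho_c)=\sum_{i=l+1}^n\zeta_i+O(\epsilon^2),\qquad
\zeta_n=\kappa\epsilon\xi_n+O(\epsilon^2).
\end{equation}
\end{lem}

\begin{proof}
Take $\rho=1$. The variable $\widetilde\mu_0(1)=\kappa a(1)+O(\epsilon)$
is independent of $b_1$, and
\[
\E d(b_1)=\frac{\epsilon^2\E X\e^{-X}}{a(1)^2}+O(\epsilon^3),\qquad
\E d(b_1)^2=\frac{\epsilon^2}{a(1)^2}+O(\epsilon^3).
\]
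Expansion of the logarithm gives
$\gamma(1)=-\kappa\beta\epsilon^2+O(\epsilon^3)$. Since
$\gamma'=\kappa+O(\delta)$, the first assertion follows.

Now take $\rho=\rho_c$. By \eqref{SP7}, replacing all $\xi_i$, $i\le n$,
by independent copies changes $\widetilde\mu_{n+k-1}$ by $O(\epsilon r^k)$,
and hence $Y_{n+k}$ by $O(\epsilon^2r^k)$, for $k\ge1$. Therefore
$\Gamma_n=\sum_{k\ge1}\E(Y_{n+k}\mid\mathcal F_n)=O(\epsilon^2)$. The
variables $\zeta_n=Y_n+\Gamma_n-\Gamma_{n-1}$ are stationary ergodic
martingale differences, and \eqref{SP16} follows from \eqref{SP8} and
\eqref{SP15}.
\end{proof}

Define $\sigma=(\E\zeta_1^2)^{1/2}$ and $\kappa_\epsilon=\gamma'(\rho_c)$.
Then
\begin{equation}\label{SP17}
\sigma=\kappa\epsilon[1+O(\epsilon)],\qquad
\kappa_\epsilon=\kappa+O(\epsilon),\qquad Y_n'\ge\kappa_\epsilon/2.
\end{equation}
The constants $\rho_c$, $\sigma$ and $\kappa_\epsilon$ depend only on
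$\epsilon$ and on the distributions of $X$ and $\xi_1$. Above the
threshold we work under the condition
\begin{equation}\label{A}
\epsilon^2L\to\infty,\quad\text{and either }\epsilon\to0\text{ or }
\epsilon\in(0,\epsilon_0]\text{ is fixed}.\tag{A}
\end{equation}
We extend $S_n$ to real $n$ by linear interpolation, and denote by $W$ a
standard two-sided Wiener process.

\begin{prop}\label{prop1}
Assume \eqref{A}. Let $N=N(L)\to\infty$, and put
\begin{equation}\label{SP18}
\rho(m)=\rho_c+\frac{m\sigma}{\kappa_\epsilon\sqrt N},\qquad
V_L(t,m)=\frac{S_{Nt}(\rho(m))}{\sigma\sqrt N}.
\end{equation}
Then $V_L(t,m)$ converges in distribution to $W(t)+mt$, uniformly on
compact sets of $(t,m)\in\mathbb R^2$. For $T\ge1$ and $y>0$,
\begin{equation}\label{SP19}
\Prob\Big\{\sup_{|t|\le T}|V_L(t,0)|>y\Big\}\le K\e^{-y^2/(KT)}.
\end{equation}
\end{prop}

\begin{proof}
For bounded $m$ and large $L$ we have $|\rho(m)-1|\le2M\epsilon$, so $V_L$
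is defined. By stationarity we may start the martingale in \eqref{SP16} at
$-\lceil NT\rceil$. Its increments are $O(\sigma)$, and the maximal form
of the Azuma--Hoeffding inequality gives \eqref{SP19}.

Let $m=0$. If $\epsilon$ is fixed, the convergence is the invariance
principle for stationary ergodic square integrable martingale differences
\cite[Theorem 18.3]{Billingsley}. If $\epsilon\to0$, it follows from
Donsker's theorem for the $\xi_i$. Indeed, the martingale with increments
$\zeta_i-\kappa\epsilon\xi_i=O(\epsilon^2)$ is negligible by Doob's
inequality.

For bounded $t$ and $m$, Taylor's formula and \eqref{SP8} give
\[
V_L(t,m)-V_L(t,0)=m\,\frac{S_{Nt}'(\rho_c)}{\kappa_\epsilon N}+o(1).
\]
The fraction tends to $t$ uniformly on compact sets. This follows from
\eqref{SP8} if $\epsilon\to0$, and from the ergodic theorem if $\epsilon$
is fixed.
\end{proof}

\section{Solution of the control problem at and above the
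threshold}\label{Solution}

\subsection{The case $\epsilon\sqrt L\to\eta<\infty$}
For real $C$ put $V_C(t)=\kappa[\eta W(t)+(C-\beta\eta^2)t]$ and
\begin{equation}\label{SC1}
\mathcal J_\eta(C)=\frac{g_1+g_2\e^{V_C(1)}
+\kappa\int_0^1c(t)\e^{V_C(t)}\dd t}{\kappa\int_0^1\e^{V_C(t)}\dd t}.
\end{equation}

\begin{thm}\label{thm1}
Let $\epsilon\sqrt L\to\eta\in[0,\infty)$. The function $\mathcal J_\eta$
has exactly one stationary point $C^*$, which is its point of minimum, and
\[
\big(L(\rho^*-1),\,J^*\big)\to\big(C^*,\,\mathcal J_\eta(C^*)\big)
\quad\text{in distribution}.
\]
\end{thm}

\begin{proof}
We have $\mathcal J_\eta>c(1)$, and $\mathcal J_\eta(C)\to\infty$ as
$|C|\to\infty$. Let $C_0$ be a stationary point and
$y=\mathcal J_\eta(C_0)$. We use the classical proof of Descartes' rule of
signs. Choose $t_0\in[0,1)$ so that $c\ge y$ on $(0,t_0)$ and $c\le y$ on
$(t_0,1)$. The function
\[
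\psi(C)=(\mathcal J_\eta(C)-y)\int_0^1\e^{V_C(t)}\dd t
\]
equals $\int_{[0,1]}\e^{\kappa Ct}\chi(\mathrm dt)$, where $\chi$ has
positive atoms at $0$ and $1$ and the density $(c(t)-y)\e^{V_0(t)}$
between them. Since $c<y$ near $1$,
\[
\Big(\frac{\mathrm d}{\mathrm dC}-\kappa t_0\Big)
\Big(\frac{\mathrm d}{\mathrm dC}-\kappa\Big)\psi
=\kappa^2\int_{[0,1]}(t-t_0)(t-1)\e^{\kappa Ct}\chi(\mathrm dt)>0.
\]
By Rolle's theorem $\psi$ has at most two zeros, counted with
multiplicity. As $C_0$ is a double zero, $\mathcal J_\eta(C)>y$ for all
$C\ne C_0$. This proves the first assertion.

By \eqref{SP16}, Doob's inequality and Donsker's theorem,
$S_{Lt}(\rho_c)$ converges in distribution to $\kappa\eta W(t)$. By
\eqref{SP8} and \eqref{SP15}, $S_{Lt}(1+C/L)$ then converges to $V_C(t)$,
uniformly on compact sets of $(t,C)$. It follows from \eqref{SP4},
\eqref{SP9} and \eqref{SP12} that $J(1+C/L)$ converges in distribution to
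$\mathcal J_\eta(C)$, uniformly on compact sets.

It remains to check that $L(\rho^*-1)$ is tight. The loads with
$|\rho-1|\ge\delta_0/2$ are excluded by \eqref{SP5}. For
$C/L\le|\rho-1|\le\delta_0/2$, relations \eqref{SP12} and \eqref{SP13}
give
\[
J(\rho)\ge K^{-1}\min\Big\{\frac{L\e^{S_L}}{Z_L}\Big|_{\rho=1+C/L},\
\frac L{Z_L}\Big|_{\rho=1-C/L}\Big\}.
\]
The two terms converge in distribution to $\e^{V_C(1)}/\int_0^1\e^{V_C}$
and $1/\int_0^1\e^{V_{-C}}$. Both limits tend to infinity with $C$, while
$J(1)$ is tight.
\end{proof}

\begin{rem}
For $\eta=0$ the limit is deterministic, and its damage part is
$C(g_1+g_2\e^{\kappa C})/(\e^{\kappa C}-1)$. For $C>0$, $\mathcal J_0$ is
the functional $J^{upper}$ of \cite{A2}. For $C<0$ the damage part differs
from the one printed in \cite[Proposition 2.10]{A2}; the latter is
unbounded as $C\to0$ and should be replaced by the expression above.
\end{rem}

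\subsection{The case $\epsilon\sqrt L\to\infty$, known errors}
We need two lemmas. The first says that a higher load lowers the water
costs, and gives a rate.

\begin{lem}\label{lem6}
Under \eqref{A}, for $|\rho-1|\le2M\epsilon$,
\begin{equation}\label{SC2}
(J^w)'\le-\frac\kappa4\sum_{1\le i<j\le L}w_iw_j(j-i)(c_i-c_j)\le0.
\end{equation}
\end{lem}

\begin{proof}
For $1\le n<L$ let $F_n=w_1+\dots+w_n$. By \eqref{SP10},
\[
F_n'=-\sum_{i\le n<j}w_iw_j(\log x_j-\log x_i)'
\le-\sum_{i\le n<j}w_iw_j\Big[\frac\kappa2(j-i)-K\Big].
\]
One of the sets $\{1,\dots,n\}$ and $\{n+1,\dots,L\}$ has at least $L/2$
elements. By \eqref{SP9} and \eqref{SP11}, the distribution $w$
conditioned on that set has atoms of size $O(\epsilon)$. So the average of
$j-i$ with the weights $w_iw_j$, $i\le n<j$, is at least a positive
constant times $1/\epsilon$. If $\epsilon_0$ is small, this gives
\[
F_n'\le-\frac\kappa4\sum_{i\le n<j}w_iw_j(j-i).
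\]
Since $J^w=\sum_{n<L}(c_n-c_{n+1})F_n$, we obtain \eqref{SC2}.
\end{proof}

The second lemma describes the limit. For $m>0$ let
\[
H(m)=\max_{t\ge0}\,[W(t)-mt]>0,
\]
and let $\tau^-(m)$ and $\tau^+(m)$ be the first and last points at which
the maximum is attained. They are vertices of the concave majorant of $W$,
which was studied by Groeneboom \cite{Groeneboom}.

\begin{lem}\label{lem7}
Almost surely the function $(W(t)-1)/t$, $t>0$, attains its maximum
$m^*>0$ at a single point $\tau$. The pair $(m^*,1/\tau)$ has the density
\begin{equation}\label{SC3}
\frac{2m}{\sqrt{2\pi u^3}}\exp\Big(-\frac{(m+u)^2}{2u}\Big),\qquad m,u>0.
\end{equation}
In particular, $m^*$ is exponential with mean $\frac12$, and $\tau$ is
distributed as $1/(UG^2)$, with $U$ and $G$ as in \eqref{I3}. Moreover,
$H(m)>1$ for $m<m^*$, $H(m)<1$ for $m>m^*$, and $\tau^\pm(m)\to\tau$ as
$m\to m^*$.
\end{lem}

\begin{proof}
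With $u=1/t$ we have $(W(t)-1)/t=\widetilde W(u)-u$, where
$\widetilde W(u)=uW(1/u)$ is a Wiener process. By Williams' decomposition
\cite{Williams}, $\widetilde W(u)-u$ attains its maximum once, and the
maximum is exponential with rate $2$. Given its value $m$, the path before
the maximum is a Wiener process with drift $+1$ stopped on reaching $m$.
The duration of this path has the density
$m(2\pi u^3)^{-1/2}\e^{-(m-u)^2/(2u)}$ and the Laplace transform
$\exp[m(1-\sqrt{1+2y})]$. This gives \eqref{SC3}, and also
\[
\E\e^{-y/\tau}=\frac2{1+\sqrt{1+2y}}=\E(1+2yU)^{-1/2}=\E\e^{-yUG^2},
\qquad y\ge0.
\]
The remaining assertions follow from the continuity of $W$, from
$W(t)/t\to0$, and from the inequality $W(t)-m^*t\le1$, in which equality
holds only at $t=\tau$.
\end{proof}

We now come to the main result.

\begin{thm}\label{thm2}
Assume \eqref{A}, and put $\Lambda=\sigma^2L$. Then
\begin{equation}\label{SC4}
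\left(\frac{2\kappa_\epsilon\log\Lambda}{\sigma^2}\,(\rho^*-\rho_c),\
\frac{\Lambda}{4\log^2\Lambda}\cdot\frac{J^*-c(1)}{|c'(1)|}\right)
\to(m^*,\tau)
\end{equation}
in distribution. In particular, if $\epsilon\to0$ and
$\epsilon^2L\to\infty$, then
\[
\left(\frac{\rho_{1,2}\log(\epsilon^2L)}{\epsilon^2}\,(\rho^*-\rho_c),\
\frac{\epsilon^2L}{\rho_{1,2}^2\log^2(\epsilon^2L)}\cdot
\frac{J^*-c(1)}{|c'(1)|}\right)\to(m^*,\tau).
\]
\end{thm}

\begin{proof}
Put $h=2\log\Lambda$ and $N=h^2/\sigma^2$, and define $\rho(m)$ by
\eqref{SP18}. Then
\[
\sigma\sqrt N=h,\qquad \e^h=\Lambda^2,\qquad \frac Nh\to\infty,\qquad
\frac NL=\frac{h^2}\Lambda=\Lambda^{-1+o(1)}.
\]

\textit{Step 1: the potential seen from the upper level.} Let
\[
U_L(t,m)=\frac{S_{L-Nt}(\rho(m))-S_L(\rho(m))}h,\qquad t\ge0.
\]
By stationarity this field has the same distribution as $V_L(-t,m)$.
Summing \eqref{SP19} over unit intervals, we find that for every $y>0$
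\[
\lim_{T\to\infty}\sup_L\Prob\Big\{\sup_{t\ge T}|U_L(t,0)|/t>y\Big\}=0.
\]
Hence the convergence of $U_L(\cdot,0)$ in Proposition \ref{prop1} also
holds in the norm $\sup_{t\ge0}|f(t)|/(1+t)$. By Skorokhod's
representation theorem, we may define the errors for different $L$ on one
probability space so that, almost surely,
\begin{equation}\label{SC5}
\sup_{t\ge0}\frac{|U_L(t,0)-W(t)|}{1+t}\to0,\qquad U_L(t,m)\to W(t)-mt,
\end{equation}
the latter uniformly on compact sets. Fix an outcome for which
\eqref{SC5} and the conclusions of Lemma \ref{lem7} hold. The rest of the
proof is deterministic.

Let $I=[m_0,m_1]\subset(0,\infty)$. The last inequality in \eqref{SP17}
gives $U_L(t,m)\le U_L(t,0)-mt/2$ for $m\in I$. So there is $T$ such that,
for all large $L$,
\begin{equation}\label{SC6}
U_L(t,m)\le-m_0t/4,\qquad t\ge T,\ m\in I.
\end{equation}

\textit{Step 2: the two parts of the cost.} By \eqref{SC6},
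\begin{equation}\label{SC7}
\frac1N\sum_{j\ge NT}\Big(1+\frac jN\Big)\e^{hU_L(j/N,m)}\to0
\end{equation}
uniformly in $m\in I$. Together with \eqref{SC5}, this shows that at
$\rho=\rho(m)$
\begin{equation}\label{SC8}
\frac{Z_L\e^{-S_L}}N=\frac1N\sum_{j=0}^L\e^{hU_L(j/N,m)}
=\Lambda^{2H(m)+o(1)}
\end{equation}
uniformly in $m\in I$. Also $\e^{-S_L}=\e^{hU_L(L/N,m)}\le1$ by
\eqref{SC6}. Therefore \eqref{SP12} gives
\begin{equation}\label{SC9}
J^d(\rho(m))\asymp\frac{L\e^{S_L}}{Z_L}=\Lambda^{1-2H(m)+o(1)}.
\end{equation}

By \eqref{SP9}, the weights $w_{L-j}$ are proportional to
$\e^{hU_L(j/N,m)}$ up to bounded factors. By \eqref{SC5}, \eqref{SC7} and
\eqref{SC8}, the distribution of $j/N$ under these weights concentrates
near the points of maximum of $W(t)-mt$. The values $j/N\ge T$ contribute
$o(1)$ to its mean. Now $c_{L-j}-c(1)\le Kj/L$ for all $j$, and
$c_{L-j}-c(1)=|c'(1)|(j/L)[1+o(1)]$ for $j\le NT$. Thus, for each $m>0$,
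\begin{equation}\label{SC10}
\tau^-(m)-o(1)\le\frac LN\cdot\frac{J^w(\rho(m))}{|c'(1)|}
\le\tau^+(m)+o(1).
\end{equation}

\textit{Step 3: strict decrease of the water costs.} The limit in
\eqref{SC10} may be constant on an interval of values of $m$, so it does
not locate the minimum. We show that
\begin{equation}\label{SC11}
J^w(\rho(m_0))-J^w(\rho(m_1))\ge\Lambda^{-1+o(1)}
\qquad\text{for }0<m_0<m_1.
\end{equation}
All estimates in this step are uniform in $m\in I$. The levels $L-j$ with
$j\le NT$ carry at least half of the weight. So one of them, say $i_0$,
has $w_{i_0}\ge1/(2NT+2)$. The limit in \eqref{SC5} is uniformly
continuous on $[0,T+1]\times I$. Hence $S_i-S_{i_0}=o(h)$ for
$i_0-N/h\le i\le i_0$, and $w_i\ge\Lambda^{o(1)}/N$ at these levels. For
two such levels $i<j$ we also have $c_i-c_j\ge|c'(1)|(j-i)/(2L)$. Keeping
only these pairs in \eqref{SC2}, we obtain
\[
-(J^w)'\ge\frac{\Lambda^{o(1)}}{N^2L}\Big(\frac Nh\Big)^4
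=\Lambda^{o(1)}\frac{N^2}L.
\]
Since $\rho(m_1)-\rho(m_0)=(m_1-m_0)h/(\kappa_\epsilon N)$, integration
gives \eqref{SC11}.

\textit{Step 4: location of the minimum.} Fix $\theta\in(0,m^*/2)$ and put
$\bar\rho=\rho(m^*-\theta)$. Since $H(m^*-\theta)>1$, relation \eqref{SC9}
shows that
\begin{equation}\label{SC12}
J^d(\bar\rho)\le\Lambda^{-1-\omega}
\end{equation}
for some $\omega>0$ and all large $L$. By \eqref{SC10},
$J(\bar\rho)-c(1)\le\Lambda^{-1+o(1)}$. We compare $\bar\rho$ with the
other loads.

If $|\rho-1|\ge2M\epsilon$, then $J^d(\rho)\ge\epsilon L/K\to\infty$ by
\eqref{SP5}. So let $|\rho-1|\le2M\epsilon$. If $\rho\ge\rho(m^*+\theta)$,
then \eqref{SP12}, \eqref{SP13} and \eqref{SC9} give
\[
J(\rho)-c(1)\ge J^d(\rho)\ge\Lambda^{1-2H(m^*+\theta)+o(1)}.
\]
This exceeds $J(\bar\rho)-c(1)$, because $H(m^*+\theta)<1$. If
$\rho\le\rho(m^*-2\theta)$, then Lemma \ref{lem6}, \eqref{SC11} and
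\eqref{SC12} give
\[
J(\rho)-c(1)\ge J^w(\rho(m^*-2\theta))
\ge J^w(\bar\rho)+\Lambda^{-1+o(1)}>J(\bar\rho)-c(1).
\]
Consequently, for large $L$,
\[
\rho(m^*-2\theta)<\rho^*<\rho(m^*+\theta).
\]
By Lemma \ref{lem6} and \eqref{SC12},
\[
J^w(\rho(m^*+\theta))\le J^*-c(1)\le J^w(\bar\rho)+o(N/L).
\]
Apply \eqref{SC10} and let $\theta\to0$. Since
$\tau^\pm(m)\to\tau$ as $m\to m^*$, we obtain \eqref{SC4}. The last
assertion of the theorem follows from \eqref{SP17}.
\end{proof}

\begin{cor}\label{cor1}
Let $\epsilon\to0$. The optimal cost $J^*$ converges in probability to
$\min\mathcal J_0$, the limiting optimal cost of the dam without errors,
if and only if $\epsilon\sqrt L\to0$. If $\epsilon\sqrt L\to\infty$, it
converges in probability to $c(1)<\min\mathcal J_0$.
\end{cor}

\begin{proof}
Passing to subsequences, we may assume that
$\epsilon\sqrt L\to\eta\in[0,\infty]$. Theorems \ref{thm1} and \ref{thm2}
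settle the cases $\eta=0$ and $\eta=\infty$. Let $0<\eta<\infty$. Choose a
continuous function $v$ with $v(0)=v(1)=0$ that has a high peak close to
$1$. With a suitable choice, the right-hand side of \eqref{SC1} with $v$
in place of $V_C$ is as close to $c(1)$ as we wish. The process $V_0$ lies
in any uniform neighborhood of $v$ with positive probability. Hence
$\Prob\{\min\mathcal J_\eta<\min\mathcal J_0\}>0$.
\end{proof}

\begin{rem}
The mixture $\sum_iq_iB_{1,i}$ proposed in \cite{A2,A3} does not detect
this effect. Let $\epsilon\to0$, $\epsilon^2L\to\infty$ and $\rho=\rho^*$.
Then $J^d\to0$ in probability. By \eqref{SP3} and \eqref{SP4},
$\sum_iq_i\to1$ and $L\sum_iq_i(b_i-1)=L(R_L-b_1)/\nu\to0$. So the
normalized mixture has load $1+o(1/L)$, and its second moment parameter
tends to $\rho_{1,2}$. For these values the homogeneous theory predicts
the cost $\mathcal J_0(0)=(g_1+g_2)/\kappa+\int_0^1c(t)\dd t$, whereas the
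true cost tends to $c(1)$.
\end{rem}

\subsection{The case $\epsilon\sqrt L\to\infty$, unknown errors}
Now $\rho$ is chosen before the errors are drawn, and the objective
function is $\E J(\rho)$. Recall that $\Phi(z_0)=g_1/(g_1+g_2)$.

\begin{thm}\label{thm3}
Under \eqref{A},
\begin{equation}\label{SC13}
\min_{\rho>0}\E J(\rho)
=(g_1+g_2)\phi(z_0)\,\epsilon\sqrt L\,[1+O(\epsilon)+o(1)].
\end{equation}
If $\epsilon\to0$, then every point of minimum has the form
\begin{equation}\label{SC14}
\rho=\rho_c+(z_0+o(1))\frac\epsilon{\sqrt L}.
\end{equation}
\end{thm}

\begin{proof}
If $|\rho-1|\ge2M\epsilon$, then $\E J\ge\epsilon L/K$, which is of larger
order than \eqref{SC13}. So let $|\rho-1|\le2M\epsilon$, and write
$\rho=\rho(z)$ as in \eqref{SP18} with $N=L$.

Put $F(n)=\E\log Z_n$. By stationarity,
\[
F(n)-F(n-1)=\E\log\Big[1+\Big(\sum_{j=1}^n\e^{S_{-j}}\Big)^{-1}\Big],
\]
so $F$ is concave. Stationarity also gives
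$\E\log(Z_L-1)=\gamma(\rho)+F(L-1)$. Therefore the nonnegative numbers
\[
\Delta_1=-\E\log\Big(1-\frac1{Z_L}\Big),\qquad
\Delta_2=-\E\log\Big(1-\frac{\e^{S_L}}{Z_L}\Big)
\]
satisfy
\begin{equation}\label{SC15}
\Delta_2=F(L)-F(L-1),\qquad \Delta_2-\Delta_1=\gamma(\rho).
\end{equation}
By \eqref{SP11}, both $1/Z_L$ and $\e^{S_L}/Z_L$ are $O(\epsilon)$. Hence
\eqref{SP12} yields
\begin{equation}\label{SC16}
\E J=\frac L\kappa(g_1\Delta_1+g_2\Delta_2)[1+O(\epsilon)]+O(1).
\end{equation}
By \eqref{SC15} and \eqref{SP17},
$L(\Delta_1+\Delta_2)\ge L|\gamma(\rho)|\ge|z|\sigma\sqrt L/2$. Thus
$\E J/(\sigma\sqrt L)\to\infty$ along any sequence with $|z|\to\infty$.

It remains to consider sequences $z_L\to z\in\mathbb R$. For such a
sequence, $\gamma(\rho)\sqrt L/\sigma\to z$. Let $n/L\to t>0$. Since
$\sigma\sqrt L\to\infty$, Proposition \ref{prop1} gives, as in
\eqref{SC8},
\[
\frac1{\sigma\sqrt L}\log\frac{Z_n}{n+1}\to\max_{0\le u\le t}[W(u)+zu]
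\quad\text{in distribution}.
\]
The left-hand side is bounded in absolute value by
$\max_{0\le i\le n}|S_i|/(\sigma\sqrt L)$. By \eqref{SP8} and
\eqref{SP19}, this bound is uniformly integrable. So the expectations
converge as well. Extend $F$ by linear interpolation. Then
\[
\frac{F(Lt)-\log L}{\sigma\sqrt L}\to\E\max_{0\le u\le t}[W(u)+zu]
=\int_0^t\E(W(u)+zu)^+\frac{\mathrm du}u,
\]
where the equality is the continuous form of the Kac--Spitzer identity
\cite{Spitzer}. The functions on the left are concave, and the limit is
differentiable. Hence their left derivatives at $t=1$ converge to its
derivative. With \eqref{SC15} this gives
\[
\frac{\sqrt L}\sigma\Delta_2\to\E(G+z)^+,\qquad
\frac{\sqrt L}\sigma\Delta_1\to\E(G+z)^+-z=\E(G+z)^-.
\]
By \eqref{SC16} and \eqref{SP17},
\[
\frac{\E J}{\epsilon\sqrt L}=\Psi(z)[1+O(\epsilon)+o(1)],\qquad
\Psi(z)=g_1\E(G+z)^-+g_2\E(G+z)^+.
\]
This $\Psi$ is the cost function of the classical newsvendor problem. We
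have $\Psi(z)=(g_1+g_2)[\phi(z)+z\Phi(z)]-g_1z$ and
$\Psi'(z)=(g_1+g_2)\Phi(z)-g_1$. So $\Psi$ has its unique minimum at
$z_0$, and $\Psi(z_0)=(g_1+g_2)\phi(z_0)$. Both assertions follow.
\end{proof}

\begin{rem}
Let $\epsilon\to0$ and $\epsilon^2L\to\infty$. The leading terms of the
costs in Theorems \ref{thm2} and \ref{thm3} involve at most two moments of
$X$, as in \cite{A1,A2}. The optimal loads do not share this
insensitivity. In both theorems they equal
$1+\beta\epsilon^2+o(\epsilon^2)$, in probability in the first case. By
\eqref{SP14}, $\beta=0$ for constant $X$ and for every gamma distribution.
If $X$ takes the values $0$ and $2$ with equal probabilities, it has the
same two moments as an exponential variable, but
$\beta=\frac12-2/(\e^2+1)>0$.
\end{rem}

\section{An example with linear costs}\label{Example}

We take the data of \cite[Section 4]{A2}: $j_1=1$, $\rho_2=\frac12$,
$c(t)=2-t$ and $\rho_{1,2}=1$. Then $X=1$, $\kappa=2$, $\beta=0$, $g_1=1$
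and $g_2=j_2$. From \eqref{SC1}, the derivative of $\mathcal J_0$ at $C=0$
is $(j_2-1)/2-\frac16$. By Theorem \ref{thm1}, the value $C=0$ is optimal
without errors exactly when $j_2=\frac43$. This agrees with the numerical
value $1.34$ found in \cite{A2}. Fix $j_2=\frac43$ and let $\epsilon\to0$.

If $\epsilon\sqrt L\to0$, the optimal cost tends to
$\mathcal J_0(0)=\frac83$. If $\epsilon\sqrt L\to\infty$ and the errors
are unknown, then $z_0=\Phi^{-1}(\frac37)\approx-0.180$, and the least
expected cost is asymptotic to
$\frac73\phi(z_0)\epsilon\sqrt L\approx0.916\,\epsilon\sqrt L$. If the
same errors are known, the optimal cost tends to $1$, and
\[
\frac{\epsilon^2L}{\log^2(\epsilon^2L)}\,(J^*-1)\to\tau
\quad\text{in distribution}.
\]
By Lemma \ref{lem7},
\[
\Prob\{\tau\le t\}=\E\Big(1-\frac1{tG^2}\Big)^+
=2\Big(1+\frac1t\Big)\Phi\Big(-\frac1{\sqrt t}\Big)
-\frac2{\sqrt t}\,\phi\Big(\frac1{\sqrt t}\Big).
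\]
Some values are given in Table \ref{tab1}. The tail $\Prob\{\tau>t\}$ is
asymptotic to $\sqrt{8/(\pi t)}$, so $\tau$ has infinite mean. The excess
cost therefore varies widely among dams built to the same tolerance.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c}\hline
Normalized excess cost & Limiting probability\\
$t$ & $\Prob\{\tau\le t\}$\\ \hline
0.25 & 0.012\\
1 & 0.151\\
4 & 0.419\\
16 & 0.659\\
100 & 0.850\\ \hline
\end{tabular}
\medskip
\caption{The limit distribution of the excess cost for known errors}
\label{tab1}
\end{center}
\end{table}

\end{document}
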